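# Sharp Efficiency Gains from Adaptive Sampling in Generative Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative conformal prediction covers a response by balls centered at generated samples. Zheng and Zhu (2026) gave conditions under which an input-dependent sample count reduces the expected set size to at most $B/R^d$ times that of a fixed count. Here $B$ is the sampling budget, $R$ the relative separation of the modes, and $d$ the dimension. This guarantee is empty once $B\ge R^d$. We remove the budget from it and identify the optimal constant. Under the same hypotheses, with counts at most $2B$ as in their implementation, the ratio is at most $3^d\Delta_d/R^d$, where $\Delta_d$ is the sphere-packing density. No smaller constant is valid for all $B$ and $R$. We then go beyond bounded modes. For an accurate generator, a budget-free inequality holds for every distribution and with no cap on the counts. For an arbitrary generator, we determine the optimal growth in $B$ under stretched-exponential and polynomial tails.

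## 1 Introduction

Conformal prediction turns the output of a predictive model into a set with guaranteed marginal coverage (Vovk et al., 2005). When the model is a sampler, probabilistic conformal prediction (PCP) returns a union of balls around its samples and calibrates their common radius (Wang et al., 2023). Samples can be expensive, so it matters where they are spent.

Zheng and Zhu (2026) proposed CASA, which varies the sample count across inputs under an average budget $B$. Their main efficiency theorem concerns modes separated by gaps of $R$ times their width. Suppose that a fixed count misses the mode of the response too often, while some adaptive rule does not. Then the expected sizes under adaptive and uniform allocation satisfy $V_A/V_F\le B/R^d$. For a scalar response with $R=5$, this certifies no gain at any budget of five or more. It also excludes Gaussian and heavy-tailed modes, an extension that its authors leave open. We therefore ask: *how much does adaptive allocation gain in the worst case, and when must that gain deteriorate with the budget?*

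The factor $B$ comes from comparing $B$ disjoint small balls with a single large one. These two extremes rarely occur together. Samples that occupy many modes also enlarge the uniform set, and samples that occupy few modes produce overlapping balls. We quantify this tradeoff and obtain the following optimal factors in place of $B$, where $1-\alpha$ is the target coverage.

| Generator | Counts | Optimal factor | Theorem |
|---|---|---|---|
| Arbitrary, bounded modes | at most $2B$ | $3^d\Delta_d$ | 1, 2 |
| Arbitrary, bounded modes | at most $sB$, $s$ large | $s$ | 1, 2 |
| Arbitrary, bounded modes | unrestricted | $B$ | 2 |
| Exact, any tails | unrestricted | $\Theta_d(1/\alpha)$, and exactly $1/\alpha$ for $d=1$ | 3 |
| Arbitrary, tail $2^{-u^\nu}$ | at most $2B$ | $(1+o(1))\Delta_d(\log_2B)^{d/\nu}$ | 4 |
| Arbitrary, tail $u^{-\nu}/2$ | at most $2B$ | $\Theta(B^{d/(d+\nu)})$ | 4 |

Our contributions are threefold. (*i*) We prove a budget-free efficiency bound for separated modes, which persists under finite calibration. (*ii*) We extend the theory to smooth and heavy-tailed distributions. (*iii*) We prove matching lower bounds that hold against every count rule.

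**Related work.** The closest result is Theorem 3 of Zheng and Zhu (2026), and we know of no sharper bound for this comparison. We adopt their model and their observation that missed modes make the calibrated radius jump. Other refinements of PCP keep the count fixed and adapt the radius, score or shape (Plassier et al., 2025; Dheur et al., 2025; Yang et al., 2026). For discrete outputs, Noorani et al. (2025) allocate queries according to the decay of the missing mass.

Our proofs borrow from two other areas. The link between isolated samples and missing mass goes back to Good (1953). Maurer (2022) develops it in metric spaces, together with a local packing bound like our Lemma 2. Combining such a bound with exchangeability is a familiar device in nearest-neighbor theory (Stone, 1977). From discrete geometry we use volume bounds for enlarged packings due to Rogers (1958) and Bezdek (2002), both reviewed by Bezdek and Lángi (2014).

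## 2 Setup and Preliminaries

Let $Y\in\mathbb R^d$ have conditional law $\mathcal P_x$ given $X=x$. Given $X$, the samples $\widehat Y_0,\widehat Y_1,\ldots$ are i.i.d. from a generator $\widehat f(X)$ and independent of $Y$. Write $\mathcal B(y,r)$ for the closed ball and $b(r)$ for its volume. With $k$ samples and radius $r$, the prediction set is $\bigcup_{i=1}^k\mathcal B(\widehat Y_i,r)$. Its expected volume at $x$ is

$$v_k(x;r)=\int\Bigl[1-\bigl(1-\widehat f(x)\{\mathcal B(y,r)\}\bigr)^k\Bigr]dy,\qquad b(r)\le v_k(x;r)\le k\,b(r).\tag{1}$$

It is nondecreasing in $k$ and $r$.

Fix $\alpha\in(0,1)$, a finite set $\mathcal K$ of positive integers, and a budget $B\in\mathcal K$. A *count rule* $\kappa$ assigns to each input a possibly randomized count in $\mathcal K$. It is *admissible* if $\mathbb E\,\kappa(X)\le B$. Let $r_\kappa$ be the smallest constant radius at which it has marginal coverage at least $1-\alpha$, and put $V_\kappa=\mathbb E\,v_{\kappa(X)}(X;r_\kappa)$. The uniform rule $\kappa\equiv B$ has radius $r_F$ and size $V_F$. The adaptive size $V_A$ is the infimum of $V_\kappa$ over admissible rules, so $V_A\le V_F$.

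Fix $\epsilon>0$ and $R>1$. By *modes* at $x$ we mean finitely many balls $\mathcal B(z_j(x),\epsilon)$ whose centers are at least $2(R+1)\epsilon$ apart. Let $p_j(x)$ and $\widehat p_j(x)$ be their masses under $\mathcal P_x$ and $\widehat f(x)$. The response lies in a mode hit by one of $k$ samples with probability

$$c_k(x)=\sum_jp_j(x)\bigl\{1-(1-\widehat p_j(x))^k\bigr\}.$$

**Assumption 1 (Separated modes).** For every $x$, both $\mathcal P_x$ and $\widehat f(x)$ put all their mass on the modes.

The hypothesis of Zheng and Zhu (2026) is Assumption 1 together with

$$\mathbb E\,c_B(X)<1-\alpha\le\mathbb E\,c_{\kappa^*(X)}(X)\quad\text{for some admissible }\kappa^*.\tag{2}$$

Under Assumption 1, the nearest sample is within $2\epsilon$ of $Y$ if the mode of $Y$ is hit, and at least $2R\epsilon$ away otherwise. Thus (2) is equivalent to

$$r_F\ge2R\epsilon\quad\text{and}\quad r_{\kappa^*}\le2\epsilon\quad\text{for some admissible }\kappa^*.\tag{3}$$

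Their bound $V_A/V_F\le B/R^d$ follows from (1) and (3).

Let $\Delta_d$ be the maximal density of a packing of congruent balls in $\mathbb R^d$. Let $\tau_d$ be the kissing number, that is, the largest number of unit vectors with pairwise angles at least $60^\circ$. In particular, $\Delta_1=1$, $\Delta_2=\pi/\sqrt{12}$ and $\tau_1=2$. We set

$$a_d=(3/2)^d,\qquad D_d=2^d\Delta_d,\qquad\Gamma_1=1,\qquad\Gamma_d=D_d\quad(d\ge2).$$

## 3 Methodology

### 3.1 Occupancy Representation

We compare the volumes at the two radii through a common quantity. For $t\ge0$ and $M\ge1$, define

$$\phi(t)=1-(1-t)_+^B,\qquad N_M(x)=\frac1M\sum_j\phi\bigl(M\widehat p_j(x)\bigr).$$

Here $N_1(x)$ is the expected number of modes hit by $B$ samples. A larger $M$ accounts for overlap among the balls of up to $M$ different modes.

**Proposition 1 (Volume and occupancy).** *Under Assumption 1, for $s,M\ge1$ and $k\le sB$,*

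$$v_k(x;2\epsilon)\le\max(s,a_dM)\,N_M(x)\,b(2\epsilon).\tag{4}$$

*With or without Assumption 1,*

$$v_B(x;2R\epsilon)\ge\max\bigl\{N_1(x)/D_d,\;N_{\tau_d}(x)\bigr\}\,b(2R\epsilon).\tag{5}$$

When there are no modes, we use the probability that the generator misses its own next sample:

$$\widehat m(x;r)=\mathbb P\Bigl\{\min_{1\le i\le B}\|\widehat Y_0-\widehat Y_i\|\ge r\Bigm|X=x\Bigr\}.$$

**Proposition 2 (Volume and missing mass).** *For every generator and every $r>0$,*

$$v_B(x;r)\ge B\,\widehat m(x;r)\,b(r)/\Gamma_d.$$

Both propositions are proved in Appendix A.1.

### 3.2 Theoretical Analysis

We begin with bounded modes and an arbitrary generator. The proofs for this subsection are in Appendices A.2 and A.3.

**Theorem 1 (Budget-free efficiency gain).** *Suppose that Assumption 1 and (2) hold. Let $s\ge1$ satisfy either $\max\mathcal K\le sB$ or $\mathbb E\,c_{\kappa^*(X)}(X)\ge1-\alpha+1/s$. Then*

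$$\frac{V_A}{V_F}\le\frac{\min\{B,C_d(s)\}}{R^d},\qquad C_d(s)=\min\bigl\{D_d\max(s,a_d),\;\max(s,a_d\tau_d)\bigr\}.\tag{6}$$

*If $s\le2$, then $C_d(s)\le3^d\Delta_d$, and $V_A/V_F\le\{3/(R+1)\}^d$ for all $R\ge2$. If in addition $d=1$ and $R\ge2$, or $d=2$ and $R\ge2.55$, then*

$$\frac{V_A}{V_F}\le\frac{3^d\Delta_d}{(R+1)^d}.\tag{7}$$

Some $s$ always qualifies, so Theorem 1 contains the earlier theorem. Zheng and Zhu suggest the counts $\{1,\ldots,2B\}$ and implement $\{2,\ldots,2B-2\}$, and both choices allow $s=2$. For these counts, any separation $R>2$ guarantees a strict gain at every budget and in every dimension.

To state optimality, let $\rho(B,K)$ be the supremum of $V_A/V_F$ over all instances satisfying Assumption 1 and (2) with $\mathcal K=\{1,\ldots,K\}$, for given $\alpha$, $d$ and $R$.

**Theorem 2 (Sharpness).** *Fix any $\alpha\in(0,1)$.*

*(i) For $s>1$ and $R\ge2$,*

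$$\liminf_{B\to\infty}\rho(B,\lfloor sB\rfloor)\ge\max\Bigl\{\frac{3^d\Delta_d}{(R+1)^d},\;\min\Bigl(1,\frac{s}{R^d}\Bigr)\Bigr\}.$$

*(ii) For $B\ge2$, $\lim_{K\to\infty}\rho(B,K)=\min(1,B/R^d)$.*

*(iii) For $B\ge2$, $\liminf_{d\to\infty}\liminf_{R\to\infty}R^d\rho(B,2B)\ge\frac12\min\{\alpha,1-\alpha,\frac14\}\,B$.*

By part (i), the right side of (7) is the exact worst case over budgets. Letting $R\to\infty$ shows that the constant $3^d\Delta_d$ is optimal in every dimension. The constant $C_d(s)$ is also optimal for $s\ge a_d\tau_d$, where it equals $s$, and for all $s>1$ on the line, where it equals $\max(s,3)$. Parts (ii) and (iii) show that no budget-free constant can be independent of the cap or of the dimension.

The constant $C_d(s)$ applies to every capped rule that reaches the target, including a learned one.

**Corollary 1 (Finite calibration).** *Under Assumption 1, let $\kappa\le sB$ be chosen independently of $n$ i.i.d. calibration pairs. Suppose that $\mathbb E\,c_B(X)\le1-\alpha-\xi$ and $\mathbb E\,c_{\kappa(X)}(X)\ge1-\alpha+\xi$ with $\xi\ge2/n$. Calibrate both radii by split conformal prediction. With probability at least $1-2e^{-n\xi^2/2}$, the expected size under $\kappa$, given the calibrated radii, is at most $C_d(s)/R^d$ times that under the uniform rule.*

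If the generator is accurate, neither the cap nor bounded support is needed.

**Theorem 3 (Accurate generators).** *Let $\mathcal K$ be arbitrary and $L\ge1$.*

*(i) Suppose only that $r_F>0$ and that $\mathcal P_x\le L\widehat f(x)$ as measures for every $x$. Then every admissible rule satisfies*

$$\frac{V_\kappa}{V_F}\le\frac{L\Gamma_d}{\alpha}\Bigl(\frac{r_\kappa}{r_F}\Bigr)^d.$$

*If instead the mean total variation distance between $\mathcal P_X$ and $\widehat f(X)$ is $\delta<\alpha$, the same holds with $1/(\alpha-\delta)$ in place of $L/\alpha$.*

*(ii) Suppose that $\mathcal P_x$ and $\widehat f(x)$ each put mass at least $1-\eta$ on the modes, the rest being arbitrary, and that $p_j(x)\le L\widehat p_j(x)$ for all $j$ and $x$. If some admissible $\kappa^*$ satisfies*

$$\mathbb E\,c_B(X)+(1+L\tau_d)\eta<1-\alpha\le\mathbb E\,c_{\kappa^*(X)}(X),\tag{8}$$

*then $V_A/V_F\le L\Gamma_d/(\alpha R^d)$.*

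*(iii) Over the instances of (ii) with $\eta=0$ and $\widehat f(x)=\mathcal P_x$, and over all $B$ and $\mathcal K$, the supremum of $V_A/V_F$ is at least $\min\{1,1/(\alpha R^d)\}$. Equality holds for $d=1$.*

Condition (8) reduces to (2) when $\eta=0$, and its margin does not grow with $B$. Many samples may fall outside the modes, but each one is close to only a few of them.

For an arbitrary generator, the tails do matter.

**Assumption 2 (Modes with tails).** Let $T:[1,\infty)\to[0,1/2]$ be nonincreasing with limit zero. Let $\mathcal Q_T$ consist of the laws $Q$ with $Q\{\|y\|>u\}\le T(u)$ for all $u\ge1$. At input $x$, the generator selects a mode $j$ with probability $\pi_j(x)$ and returns $z_j(x)+\epsilon W$, where $W\sim Q_{x,j}\in\mathcal Q_T$.

The response law is unrestricted, so we use the hypothesis in its form (3). Appendix A.2 gives a sufficient condition in terms of $c_k$. Let $g(k)\,b(2)$ be the supremum, over $Q\in\mathcal Q_T$, of the expected volume of the union of radius-$2$ balls around $k$ independent draws from $Q$.

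**Theorem 4 (Optimal dependence on the tails).** *Under Assumption 2 and (3), with $\mathcal K=\{1,\ldots,2B\}$,*

$$\frac{V_A}{V_F}\le\frac{D_d\{g(2B)+4\}}{R^d}.\tag{9}$$

*Let $\Psi_T(B)$ be the supremum of $R^dV_A/V_F$ over these instances and all $R>1$. For fixed $\alpha$, $d$ and $\nu>0$, as $B\to\infty$,*

$$\Psi_T(B)=\begin{cases}(1+o(1))\,\Delta_d(\log_2B)^{d/\nu},&T(u)=2^{-u^\nu},\\[2pt]\Theta\bigl(B^{d/(d+\nu)}\bigr),&T(u)=u^{-\nu}/2.\end{cases}$$

Gaussian-type tails therefore cost a factor of order $(\log B)^{d/2}$, and every polynomial tail costs a sublinear power of $B$.

Finally, Proposition 5 of Zheng and Zhu (2026) gives the bound $B/(\theta R^d)$ for oracle radii, with $\theta$ as below. An accurate generator removes the budget there too.

**Corollary 2 (Oracle radii).** *Under Assumption 1 with $p_j\le L\widehat p_j$, give each input the smallest radius with conditional coverage at least $1-\alpha$. Let $k_\alpha(x)=\min\{k\in\mathcal K:c_k(x)\ge1-\alpha\}$. If $\mathbb E\,k_\alpha(X)\le B$ and $\theta=\mathbb P\{k_\alpha(X)>B\}>0$, the resulting sizes satisfy $V_A/V_F\le L\Gamma_d/(\alpha\theta R^d)$.*

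## 4 Examples

The numbers in this section are evaluations of the bounds, not simulations.

**Bounded modes.** For counts at most $2B$, the guarantees on $V_A/V_F$ compare as follows.

| $d$ | $B$ | $R$ | $B/R^d$ | Theorem 1 |
|---|---|---|---|---|
| 1 | 5 | 5 | 1.00 | 0.50 |
| 1 | 15 | 10 | 1.50 | 0.28 |
| 2 | 15 | 3 | 1.67 | 0.52 |
| 2 | 100 | 10 | 1.00 | 0.068 |

**Gaussian modes.** Take $d=1$, $\alpha=0.1$, $B=100$ and an exact generator. At $80\%$ of the inputs the response is standard normal. At the others it is an equal mixture of $300$ unit-variance normals with spacing $6(R+1)$. With $\epsilon=3$ we may take $\eta=0.0027$, and then $\mathbb E\,c_B(X)+3\eta<0.87$. Giving the two groups $2$ and $492$ samples meets the budget and yields $\mathbb E\,c_{\kappa(X)}(X)>0.95$. If $\mathcal K$ contains these counts, Theorem 3(ii) gives $V_A/V_F\le10/R$, although Assumption 1 fails.

## 5 Conclusion

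With counts at most twice the budget, the worst-case gain from adaptive allocation over separated modes is governed by the sphere-packing density and does not vanish as the budget grows. With unbounded modes, the gain remains budget-free for an accurate generator, and otherwise degrades at a rate set by the tails.

Three questions remain. First, for $d\ge2$ and $a_d<s<a_d\tau_d$, we determine the optimal constant only up to a factor depending on $d$. Second, the same is true in Theorem 3 for $d\ge2$. Third, Corollary 1 assumes that the learned rule reaches the target, and we do not bound the data needed to learn such a rule.

## Appendix A: Proofs and Theoretical Results

We rescale so that $\epsilon=1$ and omit $x$ when it is fixed. A set is *$r$-separated* if its pairwise distances are at least $r$. The function $\phi$ is concave and nondecreasing with $\phi(0)=0$. Hence, for $t,t_1,\ldots,t_M\ge0$ and $\lambda\in[0,1]$,

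$$\phi\Bigl(\sum_{j=1}^Mt_j\Bigr)\ge\frac1M\sum_{j=1}^M\phi(Mt_j),\qquad\phi(\lambda t)\ge\lambda\phi(t).\tag{10}$$

### A.1 Volume Inequalities

The first lemma is known (Bezdek, 2002), and we include a proof for completeness.

**Lemma 1.** *A finite $r$-separated set $Z$ satisfies $|Z+\mathcal B(0,r)|\ge\#Z\cdot b(r)/D_d$.*

*Proof.* Place $U=Z+\mathcal B(0,r)$ in a flat cubic torus of side $\ell>2\operatorname{diam}U$. Let $W$ be an $r$-separated subset of the torus with the largest possible cardinality. Its periodic extension gives a packing of balls of radius $r/2$, so $\#W\,b(r/2)\le\Delta_d\ell^d$.

For every shift $t$, the set $(W\setminus(U+t))\cup(Z+t)$ is $r$-separated. By the choice of $W$, the set $U+t$ therefore contains at least $\#Z$ points of $W$. Averaging over $t$ gives $\#W\,|U|/\ell^d\ge\#Z$. Combining the two inequalities proves the lemma. ∎

**Lemma 2.** *Every point $y$ is at distance less than $2R$ from at most $\tau_d$ modes.*

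*Proof.* In each such mode, choose a point other than $y$ at distance less than $2R$ from $y$. Any two chosen points are at least $2R$ apart. They thus span the strictly longest side of their triangle with $y$, so the angle at $y$ exceeds $60^\circ$. ∎

**Proof of Proposition 1.** Discard the modes with $\widehat p_j=0$. Let $F_j(y;r)$ be the probability that a sample is at distance less than $r$ from $y$, given that it lies in mode $j$. By Fubini's theorem, $\int F_j(y;r)\,dy=b(r)$.

*Upper bound.* The function $F_j(\cdot;2)$ vanishes outside $\mathcal B(z_j,3)$ and has average $1/a_d$ on that ball. By Jensen's inequality, the samples in mode $j$ cover expected volume

$$\int\bigl[1-(1-\widehat p_jF_j(y;2))^k\bigr]dy\le b(3)\bigl[1-(1-\widehat p_j/a_d)^k\bigr].$$

Put $\lambda=\max(s,a_dM)/(a_dM)\ge1$, so that $k\le a_dMB\lambda$. Two applications of Bernoulli's inequality give, for $p\in[0,1]$,

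$$(1-p/a_d)^k\ge\bigl\{(1-p/a_d)^{a_dM}\bigr\}^{B\lambda}\ge\{1-\phi(Mp)\}^\lambda\ge1-\lambda\phi(Mp).$$

Summing over $j$ and using $b(3)=a_db(2)$ proves (4).

*Lower bounds.* One sample from each mode that is hit forms a $2R$-separated set. Lemma 1 then gives $v_B(2R)\ge N_1b(2R)/D_d$.

Next, by Lemma 2, at most $\tau_d$ of the numbers $F_j(y;2R)$ are nonzero at each $y$. By (1) and (10),

$$v_B(2R)\ge\int\phi\Bigl(\sum_j\widehat p_jF_j(y;2R)\Bigr)dy\ge\frac1{\tau_d}\sum_j\phi(\tau_d\widehat p_j)\int F_j(y;2R)\,dy=N_{\tau_d}\,b(2R).\qquad∎$$

**Proof of Proposition 2.** Call one of the $B$ samples *isolated* if all the others are at distance at least $r$ from it. Each sample is isolated with probability at least $\widehat m(r)$, and the isolated samples are $r$-separated. Lemma 1 gives the claim with constant $D_d$.

For $d=1$, fix $u\in[0,r)$ and let $t_i$ be the generator's mass on $[u+ir,u+(i+1)r)$, for $i\in\mathbb Z$. Two points of one cell are less than $r$ apart, so $\widehat m(r)\le\sum_it_i(1-t_i)^B$. Convexity of $z\mapsto(1-z)_+^B$ gives, for $t\in[0,1]$,

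$$\phi(2t)\ge B\int_0^{2t}(1-z)_+^B\,dz\ge2Bt(1-t)^B.$$

The ball $\mathcal B(u+ir,r)$ contains cells $i-1$ and $i$. By (10),

$$\sum_i\phi\bigl(\widehat f\{\mathcal B(u+ir,r)\}\bigr)\ge\sum_i\phi(t_{i-1}+t_i)\ge\sum_i\phi(2t_i)\ge2B\,\widehat m(r).$$

Integrating over $u\in[0,r)$ yields $v_B(r)\ge2rB\,\widehat m(r)$, and $b(r)=2r$. ∎

### A.2 Upper Bounds

**Proof of Theorem 1.** The bound $B/R^d$ follows from (1) and (3). For the other bounds, we first find an admissible rule $\kappa\le sB$ with $r_\kappa\le2$.

If $\max\mathcal K\le sB$, take $\kappa=\kappa^*$. Otherwise, replace the count of $\kappa^*$ by $B$ whenever it exceeds $sB$. This does not increase the mean count. By Markov's inequality it happens with probability at most $1/s$, so $\mathbb E\,c_{\kappa(X)}(X)\ge1-\alpha$. In both cases,

$$V_A\le\mathbb E\,v_{\kappa(X)}(X;2),\qquad V_F\ge\mathbb E\,v_B(X;2R).$$

It therefore suffices to compare $v_k(2)$ with $v_B(2R)$ at a fixed input, for $k\le sB$.

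*General bound.* Applying (4) with $M=1$ and with $M=\tau_d$, and then (5), gives

$$v_k(x;2)\le C_d(s)R^{-d}\,v_B(x;2R).\tag{11}$$

This proves (6). From now on let $s\le2$. For $d\ge2$ we have $a_d>2$, so $C_d(s)\le D_da_d=3^d\Delta_d$. For $d=1$ we have $C_1(s)\le a_1\tau_1=3$.

*Refinement for $d\ge2$.* By (4), $v_k(2)\le N_1b(3)$. If mode $j$ is hit, the uniform set contains $\mathcal B(z_j,2R-1)$. For $R\ge2$, this contains $\mathcal B(z_j,R+1)$, and the latter balls have disjoint interiors. Hence $v_B(2R)\ge N_1b(R+1)$, which gives the ratio $\{3/(R+1)\}^d$.

For $d=2$ we use the following theorem of Rogers (1958), in the form stated by Bezdek and Lángi (2014, Section 1.1): in a packing of unit discs, the part of each Voronoi cell within distance $2/\sqrt3$ of its center has area at least $\pi/\Delta_2$. For $R\ge2.55$ we have $2R-1\ge2(R+1)/\sqrt3$. Applying the theorem to the discs $\mathcal B(z_j,R+1)$ of the modes that are hit gives $v_B(2R)\ge N_1b(R+1)/\Delta_2$. This proves (7) in the plane.

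*Refinement for $d=1$.* Consider one mode, of generator mass $p$, and translate it to $[-1,1]$. Put $H(u)=\widehat f\{[-1,u]\}$ and

$$I=\int_{-1}^1\bigl\{\phi(2H(u))+\phi(2p-2H(u))\bigr\}du.$$

Concavity gives $I\le4\phi(p)\le4\phi(2p)$.

For $r\ge2$, the mass of this mode within distance $r$ of $y$ is $p$ if $|y|<r-1$ and zero if $|y|>r+1$. For almost every $u\in(-1,1)$, it is $H(u)$ at $y=u-r$ and $p-H(u)$ at $y=u+r$. Since $1-(1-t)^k\le\phi(2t)$ for $k\le2B$, the mode contributes at most

$$U=2\phi(2p)+I$$

to $v_k(2)$.

To bound $v_B(2R)$, split the integral (1) into the modes and their complement. The mode itself contributes at least $2\phi(p)$. On the complement, apply Lemma 2 and (10) with $M=2$. The points with $1<|y|<2R+1$ lie in no mode, and over them the term belonging to our mode integrates to $(2R-2)\phi(2p)+I/2$. Because $2\phi(p)\ge I/2$, the total contribution of the mode is at least

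$$U'=(2R-2)\phi(2p)+I.$$

For $R\ge2$,

$$3U'-(R+1)U=(R-2)\{4\phi(2p)-I\}\ge0.$$

Summing over the modes proves (7) on the line. ∎

**Proof of Corollary 1.** We use the binomial argument of Zheng and Zhu (2026). The calibrated radius is the $\lceil(n+1)(1-\alpha)\rceil$-th smallest nearest-sample distance. It is at most $2$ if at least $(n+1)(1-\alpha)$ calibration responses have their mode hit, and at least $2R$ otherwise.

This number is binomial. Under $\kappa$, its mean exceeds the threshold by at least $n\xi-1\ge n\xi/2$. Under the uniform rule, its mean is at least $n\xi$ below the threshold. By Hoeffding's inequality, the two radii are at most $2$ and at least $2R$, respectively, except with probability $2e^{-n\xi^2/2}$. Now apply (11). ∎

**Proof of Theorem 3(i).** Every radius below $r_F$ gives coverage below $1-\alpha$. Hence $Y$ falls in the random set $\{y:\min_{1\le i\le B}\|y-\widehat Y_i\|\ge r_F\}$ with probability at least $\alpha$. Condition on $X$ and these $B$ samples, and compare the masses of this set under the two laws. This gives $\mathbb E\,\widehat m(X;r_F)\ge\alpha/L$ in the first case and $\mathbb E\,\widehat m(X;r_F)\ge\alpha-\delta$ in the second. Proposition 2 and the bound $V_\kappa\le B\,b(r_\kappa)$ complete the proof. ∎

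**Proof of Theorem 3(ii).** Fix $x$. Call a sample a *stray* if it lies in no mode. Call a mode *empty* if it contains none of $\widehat Y_1,\ldots,\widehat Y_B$, and *remote* if all of them are at distance at least $2R$ from it. Let $\zeta_j$ be the probability that mode $j$ is empty but not remote. On that event, some stray is at distance less than $2R$ from the mode.

Among the $B+1$ samples $\widehat Y_0,\ldots,\widehat Y_B$, mark those that are alone in a mode lying at distance less than $2R$ from a stray. Then $\widehat Y_0$ is marked with probability $\sum_j\widehat p_j\zeta_j$. By Lemma 2, the number of marked samples is at most $\tau_d$ times the number of strays. Exchangeability gives $\sum_j\widehat p_j\zeta_j\le\tau_d\eta$, and hence $\sum_jp_j\zeta_j\le L\tau_d\eta$.

The response lies in an empty mode with conditional probability at least $1-\eta-c_B(x)$. Averaging over $X$ and using (8),

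$$\mathbb P\{Y\text{ lies in a remote mode}\}\ge1-\mathbb E\,c_B(X)-(1+L\tau_d)\eta>\alpha.$$

Thus $r_F\ge2R$. Since $\widehat p_j\ge p_j/L$, the sample $\widehat Y_0$ lies in a remote mode with probability at least $\alpha/L$. Therefore $\mathbb E\,\widehat m(X;2R)\ge\alpha/L$, and Proposition 2 gives $V_F\ge B\alpha\,b(2R)/(L\Gamma_d)$.

The right inequality of (8) gives $r_{\kappa^*}\le2$, so $V_A\le B\,b(2)$. Dividing proves the claim. ∎

**Proof of Corollary 2.** If $k_\alpha(x)>B$, then $c_B(x)<1-\alpha$. The uniform rule then needs radius at least $2R$ at $x$, and

$$\widehat m(x;2R)\ge\sum_j\widehat p_j(1-\widehat p_j)^B\ge\frac{1-c_B(x)}L>\frac\alpha L.$$

Proposition 2 gives $V_F\ge\theta B\alpha\,b(2R)/(L\Gamma_d)$. The rule $k_\alpha$ uses radii at most $2$, so $V_A\le B\,b(2)$. ∎

**Proof of the upper bound (9).** Fix $x$ and $k\le2B$. Put $g=g(2B)$ and $t_j=B\pi_j/2$. Component $j$ receives at most $4t_j$ samples on average, so its samples cover expected volume at most $b(2)\min(4t_j,g)$. Since $T(1)\le1/2$, we have $\widehat p_j\ge\pi_j/2$. Consequently,

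$$\min(4t_j,g)\le(g+4)\frac{t_j}{1+t_j}\le(g+4)(1-e^{-t_j})\le(g+4)\,\phi(\widehat p_j).$$

Summing over $j$ gives $v_k(2)\le(g+4)N_1b(2)$. Now apply (5) and (3). ∎

**A sufficient condition for (3) under Assumption 2.** Suppose that $\mathcal P_x$ puts mass at least $1-\eta$ on the modes, and that the centers are $(2R+1+u)$-separated for some $u\ge1$. Then (3) follows from

$$\mathbb E\,c_B(X)+\eta+T(1)+BT(u)<1-\alpha\le\mathbb E\,c_{\kappa^*(X)}(X).$$

Indeed, the right inequality gives $r_{\kappa^*}\le2$. The uniform rule can cover $Y$ at a radius below $2R$ only if one of four events occurs:

- the mode of $Y$ is hit;
- $Y$ lies in no mode;
- the first sample from the component of that mode falls outside the mode;
- some sample is farther than $u$ from its own center.

The four terms on the left bound their probabilities.

### A.3 Lower Bounds

A lower bound on $V_A$ must hold for every rule, including one that uses few samples and a large radius. The following construction controls all of them.

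Let $2\le B<K$, $\mathcal K=\{1,\ldots,K\}$, $q\in(0,1)$ and

$$0<w\le\min\{\alpha,\;1-\alpha,\;(B-1)/(K-1)\}.$$

Choose $\Lambda>4R+2$ with $b(\Lambda)>B\,b(2R)$, and a unit vector $\mathbf e$. Let $G$ be a compactly supported law, translated so that its support is farther than $2\Lambda$ from the origin. There are two inputs, $x_1$ and $x_2$, with probabilities $1-w$ and $w$. Writing $\delta_y$ for a point mass, set

$$\begin{aligned}\widehat f(x_1)&=\delta_0,&\mathcal P_{x_1}&=(1-\beta-\beta')\,\delta_{2\mathbf e}+\beta\,\delta_{-2R\mathbf e}+\beta'\,\delta_{\Lambda\mathbf e},\\\widehat f(x_2)&=q\,\delta_0+(1-q)G,&\mathcal P_{x_2}&=\delta_{2\mathbf e},\end{aligned}$$

where

$$(1-w)\beta=w\{(1-q)^B-(1-q)^K\},\qquad(1-w)\beta'=\alpha-w(1-q)^B.$$

The bounds on $w$ ensure that $\beta,\beta'\ge0$ and $\beta+\beta'\le1$. The displayed atoms lie in the unit balls centered at $\mathbf e$, $-(2R+1)\mathbf e$ and $\Lambda\mathbf e$, and only the first of these balls is needed at $x_2$. Assumption 1 therefore holds whenever $G$ is supported on separated modes.

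**Lemma 3.** *This instance satisfies (3) with $r_F=2R$. Every rule with $V_\kappa\le V_F$ is of one of two types:*

*(a) $r_\kappa=2$ and $\kappa(x_2)=K$ almost surely;*

*(b) $r_\kappa=2R$, $\mathbb E\,\kappa(x_2)\ge B$ and $\mathbb P\{\kappa(x_2)\le B/2\}\le(1-q)^{B/2}$.*

*Proof.* A radius below $2$ never covers the response. For larger radii, the miscoverage equals

$$\begin{cases}\alpha+w\{\mathbb E(1-q)^{\kappa(x_2)}-(1-q)^K\},&2\le r<2R,\\\alpha+w\{\mathbb E(1-q)^{\kappa(x_2)}-(1-q)^B\},&2R\le r<\Lambda.\end{cases}$$

Hence $r_F=2R$. The rule with counts $(1,K)$ is admissible and has radius $2$.

A rule with radius at least $\Lambda$ has size at least $b(\Lambda)>V_F$. Every other rule has radius $2$ or $2R$. Radius $2$ forces $\kappa(x_2)=K$. Radius $2R$ forces $\mathbb E(1-q)^{\kappa(x_2)}\le(1-q)^B$, and then Jensen's and Markov's inequalities give (b). ∎

**Proof of Theorem 2.** For part (i), take $K=\lfloor sB\rfloor$ and $w=\min\{\alpha,1-\alpha,1/(2s)\}$. These choices are allowed for all large $B$.

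*Densely packed modes.* Choose $J$ centers that are $2(R+1)$-separated in a cube of side $\ell$, with $J\,b(R+1)/\ell^d\to\Delta_d$ as $\ell\to\infty$. Let $G$ be uniform on the union of their unit balls, and let $q=1/2$.

Since $R\ge2$, the open radius-$3$ balls around these centers are disjoint. Each of their points is covered at radius $2$ with probability tending to one as the count grows. Thus $\lim_{k\to\infty}v_k(x_2;2)\ge J\,b(3)$.

Rules of both types use more than $B/2$ samples at $x_2$ with probability at least $1-2^{-B/2}$. For fixed $\ell$, we therefore have

$$\liminf_{B\to\infty}V_A\ge wJ\,b(3),\qquad V_F\le b(2R)+w(\ell+4R+2)^d.$$

Letting $\ell\to\infty$ gives the lower bound $3^d\Delta_d/(R+1)^d$.

*Scattered modes.* Let $G$ be uniform on $J$ points that are $(4R+2)$-separated. For $r\in\{2,2R\}$, the ratio $v_k(x_2;r)/b(r)$ is the expected number of distinct samples. As $J\to\infty$ and then $q\to0$, it tends to $k$ for every $k\le K$. Lemma 3 gives

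$$\rho(B,K)\ge\min\Bigl\{1,\;\frac{1-w+wK}{(1-w+wB)R^d}\Bigr\}.\tag{12}$$

Letting $B\to\infty$ with $w$ fixed completes part (i).

For part (ii), take $w=(B-1)/(K-1)$ in (12) and let $K\to\infty$. Then $1-w+wK=B$ and $1-w+wB\to1$. The matching upper bound follows from (6) and $V_A\le V_F$.

*High dimension.* For part (iii), take $K=2B$, $q=1/2$ and $w=\min\{\alpha,1-\alpha,1/4\}$. Let $G$ be uniform on the $d$ standard basis vectors, which lie in one unit ball. Then $V_F\le2b(2R+1)$.

When $R^d>B$, every rule of type (b) is larger than the rule $(1,K)$, so $V_A\ge w\,v_{2B}(x_2;2)$. On average, $B$ of the $2B$ samples come from $G$, and they are distinct with probability tending to one as $d\to\infty$. The radius-$2$ balls around two distinct basis vectors intersect inside a ball of radius $\sqrt{7/2}$, whose volume is $(7/8)^{d/2}b(2)$. Hence $v_{2B}(x_2;2)\ge(B-o(1))\,b(2)$, uniformly in $R$. Letting $R\to\infty$ and then $d\to\infty$ gives the lower bound $wB/2$. ∎

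**Proof of Theorem 3(iii).** Take $B$ so large that $K=\lfloor(B-2)/\alpha\rfloor\ge B+2$. Let $\mathcal K=\{1,\ldots,K\}$ and choose $\Lambda$ as above. We again use two inputs with probabilities $1-w$ and $w$, now with an exact generator.

At $x_1$, the law has two atoms at distance $2R$, with masses $1-\beta$ and $\beta$. At $x_2$, it is uniform on $2J$ atoms arranged in $J$ pairs. The atoms of a pair are at distance $2$, and different pairs are more than $\Lambda$ apart. Assumption 1 holds. For large $J$, set

$$w=\alpha(1-1/J)^{-B},\qquad(1-w)\beta=\alpha(K-B-1)/J.$$

With $k$ samples, the miscoverage at $x_1$ is $\beta(1-\beta)^k+(1-\beta)\beta^k$ for $r<2R$, and zero otherwise. At $x_2$ it is $(1-1/(2J))^k$ for $r<2$, and $(1-1/J)^k$ for $2\le r<\Lambda$. In particular, $r_F=2R$.

Write $\bar k=\mathbb E\,\kappa(x_2)$ and let $J\to\infty$. Uniformly over rules, the marginal miscoverage is at least $\alpha+\alpha h/J-O(J^{-2})$, where

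$$h=\begin{cases}K-1-\bar k/2,&r<2,\\K-1-\bar k,&2\le r<2R,\\B-\bar k,&2R\le r<\Lambda.\end{cases}$$

If $\kappa(x_1)\ge2$, this is an equality up to $O(J^{-2})$. The rule with counts $(2,K)$ therefore reaches the target at radius $2$. It is admissible for large $J$, because its mean count tends to $2(1-\alpha)+\alpha K<B$. Thus (8) holds with $\eta=0$.

For large $J$, no rule reaches the target below radius $2$, since $\bar k\le K$ and $K>2$. A radius in $[2,2R)$ requires $\bar k\ge K-1-o(1)$. A radius in $[2R,\Lambda)$ requires $\bar k\ge B-o(1)$. Larger radii are worse than the uniform rule.

For $r\in\{2,2R\}$, we have $v_k(x_2;r)\to k\,b(r)$ and $v_k(x_1;r)\le2b(r)$. Hence

$$\liminf_{J\to\infty}\frac{V_A}{V_F}\ge\frac{\alpha\min\{(K-1)R^{-d},\,B\}}{\alpha B+2}.$$

The right side tends to $\min\{1/(\alpha R^d),1\}$ as $B\to\infty$. For $d=1$, part (ii) and $V_A\le V_F$ give equality. ∎

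**Proof of the rates in Theorem 4.** *Estimating $g$.* For every $u>2$,

$$(u/2-1)^d\Bigl[1-e^{-kT(u)(2/u)^d}\Bigr]\le g(k)\le(u/2+1)^d+kT(u).\tag{13}$$

For the upper bound, the balls around samples in $\mathcal B(0,u)$ lie in $\mathcal B(0,u+2)$, and at most $kT(u)$ samples fall elsewhere on average. For the lower bound, spread mass $T(u)$ uniformly on $\mathcal B(0,u)$ and put the rest at the origin. This law belongs to $\mathcal Q_T$, and integrating (1) over $\mathcal B(0,u-2)$ gives the claim.

For $T(u)=u^{-\nu}/2$, taking $u=k^{1/(d+\nu)}$ in (13) gives $g(k)=\Theta(k^{d/(d+\nu)})$.

For $T(u)=2^{-u^\nu}$, take $u^\nu=\log_2k$ in the upper bound and $u^\nu=(1-\delta)\log_2k$ in the lower bound. Letting $k\to\infty$ and then $\delta\downarrow0$ gives $g(k)\sim2^{-d}(\log_2k)^{d/\nu}$. Together with (9), these estimates prove both upper bounds on $\Psi_T$.

*Lower bound on $\Psi_T$.* Fix a $1$-separated set $Z$ of $J$ points, and put $m=\lfloor B/(2J)\rfloor$. Choose a compactly supported $Q\in\mathcal Q_T$ whose $m$ samples cover expected volume at least $(1-1/B)\,g(m)\,b(2)$ at radius $2$. Such a law exists: moving the mass outside $\mathcal B(0,u)$ to the origin preserves membership in $\mathcal Q_T$, and it changes this volume by at most $m^2T(u)b(2)$, which tends to zero with $u$.

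Let $G$ be the equal mixture of the translates of $Q$ by the points of $2(R+1)Z$. Apply Lemma 3 with $K=2B$, $q=1/2$ and $w=\min\{\alpha,1-\alpha,1/4\}$. Since $\delta_0\in\mathcal Q_T$, Assumption 2 holds.

For large $R$, rules of type (b) are larger than the rule $(1,K)$, and radius-$2$ balls from different components are disjoint. Under a rule of type (a), each component of $G$ receives a $\mathrm{Bin}(2B,1/(2J))$ number of samples. This number is at least $m$ with a probability $\theta_B$ that tends to one as $B\to\infty$. Therefore

$$V_A\ge wJ\,\theta_B\,(1-1/B)\,g(m)\,b(2),\qquad\limsup_{R\to\infty}\frac{V_F}{b(2R)}\le1+w\,\frac{|Z+\mathcal B(0,1)|}{b(1)}.$$

For fixed $Z$, it follows that as $B\to\infty$,

$$\Psi_T(B)\ge(1-o(1))\;g\bigl(\lfloor B/(2J)\rfloor\bigr)\;\frac{wJ}{1+w\,|Z+\mathcal B(0,1)|/b(1)}.\tag{14}$$

For the polynomial tail, $J=1$ gives the required order.

For $T(u)=2^{-u^\nu}$, we have $g(\lfloor B/(2J)\rfloor)\sim2^{-d}(\log_2B)^{d/\nu}$ for every fixed $J$. Take $Z$ in a cube of side $\ell$ with $J\,b(1/2)/\ell^d\to\Delta_d$. Since $|Z+\mathcal B(0,1)|\le(\ell+2)^d$, the last factor in (14) is at least $D_d-o(1)$ as $\ell\to\infty$. The resulting constant is $2^{-d}D_d=\Delta_d$, which matches the upper bound. ∎
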